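\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\C}{\mathbb C}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\title{The optimal conditioning of approximate diagonalisation,\\ uniformly in the dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
How well conditioned can a basis be if it must nearly diagonalise a given matrix? Let $A$ be a complex matrix of order $n$ with spectral norm at most one. We allow a backward error $\delta$, and a departure $h\ge\delta$ from diagonal form in the new basis. We prove that the worst-case condition number is $\min\{\sqrt n,1/h\}/\delta$, up to powers of $\log(1/\delta)$, whenever $\min\{n,h^{-2}\}$ exceeds a constant multiple of $\log(1/\delta)$. For $h=\delta$, the optimal dimension-free bound is therefore $\delta^{-2+o(1)}$. The exponent two is also optimal for exact diagonalisation after a diagonal matrix has been adjoined to $A$. We choose the perturbation by deterministic ascent on a sum of regularised log-determinants. The second derivative of this potential bounds the resolvent on a prescribed grid, and its first derivative bounds the spectral norm of the perturbation. A weighted shift gives the matching lower bounds.
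\end{abstract}

\section{Introduction}\label{sec:intro}

Provable algorithms for the nonsymmetric eigenproblem usually begin by perturbing the input so that its spectrum can be divided stably. The conditioning obtained in this step determines the precision needed afterwards. In Colbrook's Schur algorithm \cite{ColbrookSchur}, for example, a Gaussian perturbation gives a condition number polynomial in $n/\delta$, and the mantissa length is proportional to its logarithm. The perturbation bound for Newton's iteration in that paper contains no dimension factor. How much of the ill-conditioning is unavoidable, and must it grow with $n$?

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\kappa_2(V)=\|V\|\|V^{-1}\|$. A contraction is a matrix of norm at most one. We write $\kappa_V(M)$ for the infimum of $\kappa_2(V)$ over all $V$ that diagonalise $M$. Logarithms without a subscript are natural. The letters $c,C$ denote positive universal constants that may change between statements.

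We measure accuracy by the mixed error
\begin{equation}\label{eq:mixed}
 \|E\|\le\delta,\qquad \|V^{-1}(A+E)V-\Lambda\|\le h,\qquad \Lambda\text{ diagonal}.
\end{equation}
Let $\kappa(A;\delta,h)$ be the infimum of $\kappa_2(V)$ over all solutions $(E,V,\Lambda)$ of \eqref{eq:mixed}. Let $K_n(\delta,h)$ be its supremum over contractions $A$ of order at most $n$. The case $h=0$ is the approximate diagonalisation problem of Davies \cite{Davies}.

\begin{theorem}\label{thm:main}
Let $n\ge1$, $0<\delta<1/2$ and $0<h\le1/2$.
\begin{enumerate}
\item[(i)] We have
\[
 K_n(\delta,h)\le C\,\frac{\min\{\sqrt n,1/h\}}{\delta}\,\log^2\frac1{\delta h}.
\]
The bound is achieved with $V^{-1}(A+E)V$ exactly block diagonal. There are at most $64/h^2$ blocks, and each is within $h$ of a multiple of the identity.
\item[(ii)] If $\delta\le\min\{h,1/16\}$ and $\min\{n,h^{-2}\}\ge C\log(1/\delta)$, then
\[
 K_n(\delta,h)\ge c\,\frac{\min\{\sqrt n,1/h\}}{\delta\log(1/\delta)}.
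\]
\end{enumerate}
In particular, $\sup_nK_n(\delta,\delta)=\delta^{-2+o(1)}$ as $\delta\to0$.
\end{theorem}

The departure from diagonal form can be removed without changing the exponent, provided that we may first adjoin a diagonal matrix. We call this padding.

\begin{theorem}\label{thm:padded}
Let $0<\delta\le1/16$.
\begin{enumerate}
\item[(i)] For every contraction $A$ of order $n$, there are a diagonal matrix $\Lambda_0$ of order at most $Cn\log(1/\delta)$ and a matrix $E$ with $\|E\|\le\delta$ such that
\[
 \kappa_V\bigl((A\oplus\Lambda_0)+E\bigr)\le C\delta^{-2}\log^2(1/\delta).
\]
\item[(ii)] There is a contraction $A$ of order at most $\delta^{-2}+1$ such that
\[
 \kappa_V\bigl((A\oplus\Lambda_0)+E\bigr)\ge c\,\delta^{-2}/\log(1/\delta)
\]
for every normal matrix $\Lambda_0$ of any order, including zero, and every $\|E\|\le\delta$.
\end{enumerate}
\end{theorem}

Davies models the error of a computation in precision $u$ by $\kappa_2(V)u+\|E\|$. In each fixed dimension this can be made $O(\sqrt u)$ \cite{BKMS}. Uniformly in the dimension, the square root becomes a cube root.

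\begin{corollary}\label{cor:precision}
Define
\[
 e(u)=\sup_A\ \inf_{E,V,\Lambda}\bigl(\kappa_2(V)u+\|E\|+\|V^{-1}(A+E)V-\Lambda\|\bigr),
\]
where $A$ ranges over contractions of all orders and $\Lambda$ is diagonal. For sufficiently small $u>0$,
\[
 c\bigl(u/\log(1/u)\bigr)^{1/3}\le e(u)\le C\bigl(u\log^2(1/u)\bigr)^{1/3}.
\]
If instead $h$ is fixed, every contraction has a block diagonalisation as in Theorem~\ref{thm:main}(i) with $\kappa_2(V)u+\|E\|=O_h(\sqrt u\log(1/u))$.
\end{corollary}

These results have two limitations. For exact diagonalisation without padding, we prove that the dimension-free exponent is at least two, but we do not prove a matching upper bound. Also, the perturbation is found by a deterministic search with polynomially many steps, but we do not analyse that search in floating-point arithmetic.

\subsection{Potential, similarity and dilation}
The two factors in $1/(\delta h)$ have different sources. A long Jordan block with $\delta$ placed in its corner has resolvent norm about $1/\delta$ well inside its circle of eigenvalues. This is the first factor. For the second, we divide the plane into about $h^{-2}$ cells. The contributions of the cells will be bounded by about $1/\delta$ in a sum of squares. The condition number depends on their sum, and Cauchy--Schwarz costs a factor $1/h$.

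To choose $E$, we reward the determinant of $A+E-zI$ at points $z$ on the grid and subtract $\|E\|_F^2$. If the resolvent is large, some rank-one perturbation increases the reward by more than it costs. A rank-one matrix has equal Frobenius and spectral norms, so this comparison does not involve $n$. At a stationary point, $E$ is itself a sum of regularised resolvents. The resolvent bound therefore controls its spectral norm, although the penalty is a Frobenius norm.

Sections~\ref{sec:potential} and \ref{sec:grid} construct the perturbation and estimate the resolvent. Section~\ref{sec:basis} turns the estimate into a basis, and Section~\ref{sec:padding} makes the blocks normal by a rescaled dilation. Section~\ref{sec:lower} gives the lower bounds. We complete the proofs in Section~\ref{sec:completion}.

\subsection{Relation to earlier work}
Banks, Kulkarni, Mukherjee, and Srivastava \cite[Theorem~1.1]{BKMS} proved Davies's conjecture by finding $\|E\|\le\delta$ with $\kappa_V(A+E)\le4n^{3/2}(1+1/\delta)$. They showed that the exponent of $1/\delta$ cannot be less than one. They recall that Davidson, Herrero, and Salinas \cite{DHS} asked for a bound depending only on $\delta$, and they ask whether $c_n/\delta$ suffices with $c_n$ bounded \cite[Section~5]{BKMS}. Proposition~\ref{prop:lower} shows that it does not. Theorems~\ref{thm:main} and \ref{thm:padded} determine the optimal dimension-free exponent for the mixed and padded forms of the earlier question.

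Banks, Garza-Vargas, Kulkarni, and Srivastava \cite{BGVKS} introduced pseudospectral shattering, with bounds polynomial in $n/\delta$. Colbrook \cite{ColbrookDet} obtained such bounds deterministically. His potential is the logarithm of the discriminant minus a squared Frobenius norm, and he increases it by rank-one steps. This is the closest precedent for our search. We use regularised determinants at fixed points of the plane. Such determinants are standard in the theory of Brown measure; see \cite{HaagerupSchultz}.

Block diagonalisation with clustered blocks was studied by Bavely and Stewart \cite{BavelyStewart}, and clustering underlies the Schur--Parlett method \cite{DaviesHigham}. Demmel \cite{Demmel} related the best block-diagonalising basis of a given matrix to the norms of its spectral projectors. We obtain our basis from Paulsen's similarity theorem \cite{Paulsen}. The padding argument uses Egerv\'ary's finite unitary dilation \cite{Egervary}. Its conclusion is analogous to Davidson's absorption theorem \cite{Davidson}, in which adjoining a normal matrix makes an almost normal matrix close to a normal one.

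\section{A regularising perturbation}\label{sec:potential}
Fix a contraction $A$ of order $n$ and $0<\delta<1/2$. Until the end of Section~\ref{sec:grid}, let $h\le1/2$ be a power of two. Divide $[-2,2]+\mathrm i[-2,2]$ into $16/h^2$ closed square cells $Q_j$ of side $h$, with centres $\lambda_j$. Let $\Gamma$ be the union of their boundaries.

Let $\varepsilon\le1$ be the largest power of two such that
\begin{equation}\label{eq:eps}
 \varepsilon L^3\le2^{-17}h\delta^2,\qquad L=1+\log_2(1/\varepsilon).
\end{equation}
Maximality gives $h/\varepsilon\le2^{18}L^3/\delta^2$. Hence
\begin{equation}\label{eq:nu}
 L\le C\log\frac1{\delta h},\qquad
 1\le\nu:=\sqrt{Lh/\varepsilon}\le\frac{2^9L^2}{\delta}.
\end{equation}
We use the scales $t_k=2^k\varepsilon$, $0\le k<L$, which run from $\varepsilon$ to one. The nodes are $Z=\Gamma\cap\varepsilon(\mathbb Z+\mathrm i\mathbb Z)$, and each has weight $w=50\varepsilon^2$. Since $|Z|\le2(4/h+1)(4/\varepsilon+1)\le41/(h\varepsilon)$, their total weight satisfies
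\begin{equation}\label{eq:mu}
 \mu:=w|Z|\le\frac{\delta^2}{36L^3}.
\end{equation}

For $E\in\C^{n\times n}$ and $z\in\C$, set $X_z=A+E-zI$ and
\[
 H_k(z)=(X_z^*X_z+t_k^2I)^{-1},\qquad
 \widetilde H_k(z)=(X_zX_z^*+t_k^2I)^{-1}.
\]
The potential is
\[
 \Psi(E)=w\sum_{z\in Z}\sum_k\log\det(X_z^*X_z+t_k^2I)-\|E\|_F^2.
\]

\begin{lemma}[Derivatives]\label{lem:derivatives}
For $D\in\C^{n\times n}$ and a complex parameter $s$, at $s=0$,
\[
 \partial_s\Psi(E+sD)=\tr(\mathcal G^*D),\qquad
 \partial_s\partial_{\bar s}\Psi(E+sD)=\mathcal L(D)-\|D\|_F^2,
\]
where
\[
 \mathcal G=w\sum_{z,k}X_zH_k(z)-E,\qquad
 \mathcal L(D)=w\sum_{z,k}t_k^2\tr\bigl(H_k(z)D^*\widetilde H_k(z)D\bigr).
\]
\end{lemma}
\begin{proof}
Consider one term and omit its indices. The $s$-derivative of $\log\det((X+sD)^*(X+sD)+t^2I)$ at zero is $\tr(HX^*D)$. The mixed derivative is
\[
 \tr(HD^*D)-\tr(HD^*XHX^*D).
\]
Now use $I-XHX^*=t^2\widetilde H$. The penalty contributes $-\tr(E^*D)$ and $-\|D\|_F^2$, respectively.
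\end{proof}

A global maximiser of $\Psi$ has $\mathcal G=0$ and $\mathcal L(D)\le\|D\|_F^2$ for all $D$. Approximate versions of these conditions suffice, and the usual first- and second-order ascent steps find them.

\begin{lemma}[Ascent]\label{lem:ascent}
Starting from $E=0$, a deterministic search reaches, in at most $216nL\varepsilon^{-6}$ steps, a matrix $E$ for which
\begin{equation}\label{eq:stationary}
 \|\mathcal G\|_F\le\delta/4,\qquad \mathcal L(D)\le2\|D\|_F^2\quad\text{for all }D.
\end{equation}
Each step uses $\mathcal G$ or a leading eigenvector of the Hermitian form $\mathcal L$.
\end{lemma}
\begin{proof}
For a square matrix $X$, let $\mathbf X=\left(\begin{smallmatrix}0&X\\X^*&0\end{smallmatrix}\right)$. Then
\[
 \det(X^*X+t^2I)=|\det(\mathbf X-\mathrm itI)|,\qquad \|(\mathbf X-\mathrm itI)^{-1}\|\le1/t.
\]
Along a real line in a direction $D$ with $\|D\|_F=1$, the $j$th derivative of the logarithm of this determinant is therefore at most $(j-1)!(\sqrt2/t)^j$ in modulus, for $j=2,3$. The terms in $\Psi$ have total weight $\mu L\le1$. Thus the second and third derivatives of $\Psi$ along every such line are bounded by $\Theta=6\varepsilon^{-3}$.

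If $\|\mathcal G\|_F>\delta/4$, move a distance $\delta/(2\Theta)$ in the direction $\mathcal G/\|\mathcal G\|_F$. The potential increases by at least $\delta^2/(8\Theta)\ge1/(2\Theta^2)$. Otherwise, if \eqref{eq:stationary} fails, choose $\|D\|_F=1$ with $\mathcal L(D)>2$. By Lemma~\ref{lem:derivatives} and Taylor's theorem, the mean of $\Psi(E+\omega D/\Theta)$ over $\omega\in\{\pm1,\pm\mathrm i\}$ is at least $\Psi(E)+5/(6\Theta^2)$. Move to the best of these four points.

It remains to bound the total increase. We have $\|A-zI\|\le4$ on $\Gamma$. If $s_i$ are the singular values of $E$, each log-determinant is at most
\[
 \sum_i\log\bigl((4+s_i)^2+1\bigr)\le n\log17+\tfrac12\sum_is_i.
\]
At $E=0$ it is at least $2n\log\varepsilon$. Since $s/2-s^2\le1/16$, we obtain $\Psi(E)-\Psi(0)\le3nL$. There are consequently at most $6nL\Theta^2$ steps.
\end{proof}

\section{The resolvent on the grid}\label{sec:grid}
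Fix $E$ satisfying \eqref{eq:stationary} and let $M=A+E$. To construct a basis, we need estimates that allow matrix coefficients. We therefore test against unit vectors $x,y\in\C^r\otimes\C^n$, with $r\ge1$ arbitrary. Define $\beta(z)\ge0$ by
\[
 \beta(z)^2=\sum_kt_k^2\,\bigl(x^*(I\otimes\widetilde H_k(z))x\bigr)\bigl(y^*(I\otimes H_k(z))y\bigr).
\]
Let $x^a,y^b\in\C^n$ be the components of $x,y$. Apply \eqref{eq:stationary} to $D=x^a(y^b)^*$ and sum over $a,b$. This gives
\begin{equation}\label{eq:beta}
 \sum_{z\in Z}\beta(z)^2\le\frac2w=\frac1{25\varepsilon^2}.
\end{equation}

Take a singular value decomposition $X_z=\sum_i\sigma_iu_iv_i^*$. Set $x_i=(I\otimes u_i^*)x$ and $y_i=(I\otimes v_i^*)y$, and define
\[
 S(z)=\sum_i\frac{\|x_i\|\|y_i\|}{\max\{\sigma_i,\varepsilon\}}.
\]
This sum bounds both the resolvent and the terms of the gradient.

\begin{lemma}[Summation over scales]\label{lem:scales}
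For every $z\in\C$,
\[
 S(z)\le1+\tfrac52\sqrt L\,\beta(z).
\]
If $|z'-z|\le\varepsilon/2$, then $\beta(z')\le2\beta(z)$.
\end{lemma}
\begin{proof}
For $\sigma\ge0$,
\[
 \frac1{\max\{\sigma,\varepsilon\}}\le1+\frac52\sum_k\frac{t_k}{\sigma^2+t_k^2}.
\]
For $\sigma\ge1$ use the first term, and for $\sigma\le\varepsilon$ use $k=0$. Otherwise choose $k$ with $t_k/2<\sigma\le t_k$, so that $\sigma t_k/(\sigma^2+t_k^2)\ge2/5$. Now multiply the inequality at $\sigma=\sigma_i$ by $\|x_i\|\|y_i\|$ and sum. Cauchy--Schwarz, first in $i$ and then in $k$, gives the first assertion.

For the second, $\|X_zv\|^2\le2\|X_{z'}v\|^2+\varepsilon^2\|v\|^2/2$ for every $v$. Hence $X_z^*X_z+t_k^2I\preceq2(X_{z'}^*X_{z'}+t_k^2I)$, and so $H_k(z')\preceq2H_k(z)$. The same argument applies to $\widetilde H_k$.
\end{proof}

For an $r\times r$ matrix polynomial $F(z)=\sum_lF_lz^l$, write $F(M)=\sum_lF_l\otimes M^l$ and $\|F\|_{Q_j}=\max_{z\in Q_j}\|F(z)\|$.

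\begin{proposition}[Contour bounds]\label{prop:contour}
We have $\|E\|<\delta$ and $\|(zI-M)^{-1}\|\le1/\varepsilon$ on $\Gamma$. Let $P_j$ be the spectral projector of $M$ for the cell $Q_j$. For each pair of unit vectors $x,y\in\C^r\otimes\C^n$, there are numbers $\gamma_j\ge0$ with $\sum_j\gamma_j^2\le4$ such that
\begin{equation}\label{eq:contour}
 |y^*F(M)(I\otimes P_j)x|\le(h+\nu\gamma_j)\|F\|_{Q_j}
\end{equation}
for every $j$ and every $r\times r$ matrix polynomial $F$.
\end{proposition}
\begin{proof}
First take $r=1$. At a node $z$, let $x,y$ be left and right singular vectors for the smallest singular value $\sigma$ of $X_z$. Keeping only this node and the scale $k=0$ in \eqref{eq:beta} gives
\[
 \frac{\varepsilon^2}{(\sigma^2+\varepsilon^2)^2}\le\frac1{25\varepsilon^2}.
\]
Thus $\sigma\ge2\varepsilon$. Every point of $\Gamma$ is within $\varepsilon/2$ of a node, which proves the resolvent bound.

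Next let $x,y\in\C^n$ be arbitrary unit vectors. Since $\sigma/(\sigma^2+t_k^2)\le1/\max\{\sigma,\varepsilon\}$, we have $|x^*X_zH_k(z)y|\le S(z)$. The formula for $\mathcal G$, Lemma~\ref{lem:scales} and \eqref{eq:beta} give
\[
 |x^*Ey|\le\frac\delta4+wL\sum_{z\in Z}S(z)
 \le\frac\delta4+L\mu+\frac5{\sqrt2}L^{3/2}\sqrt\mu.
\]
By \eqref{eq:mu}, the right-hand side is at most $(1/4+1/72+3/5)\delta$. Hence $\|E\|<\delta$, and the spectrum of $M$ lies inside the square.

Finally, allow any $r$. On $\Gamma$, all singular values of $X_z$ are at least $\varepsilon$, so
\[
 |y^*(F(z)\otimes X_z^{-1})x|=\Bigl|\sum_i\sigma_i^{-1}y_i^*F(z)x_i\Bigr|\le\|F(z)\|S(z).
\]
Define
\[
 \gamma_j=5\varepsilon\Bigl(\sum_{z\in Z\cap\partial Q_j}\beta(z)^2\Bigr)^{1/2}.
\]
A node belongs to at most four cells, so \eqref{eq:beta} gives $\sum_j\gamma_j^2\le4$. The boundary of $Q_j$ contains $4h/\varepsilon$ nodes. Assign to each the part of the boundary within arc length $\varepsilon/2$ of it. Lemma~\ref{lem:scales} and Cauchy--Schwarz yield
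\[
 \int_{\partial Q_j}S(z)\,|dz|
 \le4h+5\varepsilon\sqrt L\sum_{z\in Z\cap\partial Q_j}\beta(z)
 \le4h+2\nu\gamma_j.
\]
Cauchy's formula for $F(M)(I\otimes P_j)$ now proves \eqref{eq:contour}.
\end{proof}

In particular, $\|P_j\|\le h+2\nu$. Every cell projector has norm $O(L^2/\delta)$, so the cell size enters this bound only through a logarithm.

\section{From contour bounds to a basis}\label{sec:basis}
Adding the separate projector bounds would lose the number of cells. The square sum in Proposition~\ref{prop:contour} loses only its square root. To pass from this bound to a similarity, we use the following theorem. For a linear map $\rho$ on an operator algebra, $\|\rho\|_{\rm cb}$ is the supremum, over $r$, of the norm of $\rho$ applied entrywise to $r\times r$ matrices.

\begin{theorem}[Paulsen {\cite[Theorem~9.1]{Paulsen}}]\label{thm:paulsen}
Let $\mathcal A$ be a unital subalgebra of a $C^*$-algebra, and let $\rho$ be a unital homomorphism from $\mathcal A$ into the bounded operators on a Hilbert space. If $\|\rho\|_{\rm cb}<\infty$, there is an invertible $V$ with $\kappa_2(V)=\|\rho\|_{\rm cb}$ such that $\|V^{-1}\rho(\cdot)V\|_{\rm cb}\le1$.
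\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Replace $h$ by the power of two in $(h/2,h]$, and take $M=A+E$ from Proposition~\ref{prop:contour}. Let $J=\{j:P_j\ne0\}$ and $m=|J|$. Then $m\le\min\{n,16/h^2\}$.

Let $\mathcal A$ consist of the tuples $f=(f_j)_{j\in J}$ of polynomials, with norm $\max_j\|f_j\|_{Q_j}$. This is a unital subalgebra of the continuous functions on the disjoint union of the cells. The map
\[
 \rho(f)=\sum_{j\in J}f_j(M)P_j
\]
is a unital homomorphism. Summing \eqref{eq:contour} over $J$ and using $h\sqrt m\le4$ gives
\[
 \|\rho\|_{\rm cb}\le hm+2\nu\sqrt m\le6\nu\sqrt m.
\]
Take $V$ from Theorem~\ref{thm:paulsen}. By \eqref{eq:nu}, its condition number satisfies the stated bound.

Apply the contractive homomorphism $V^{-1}\rho(\cdot)V$ to the tuple that is one on $Q_j$ and zero elsewhere. The idempotent $V^{-1}P_jV$ has norm at most one, so it is an orthogonal projector. These projectors sum to the identity and commute with $V^{-1}MV$. After multiplying $V$ on the right by a unitary matrix, we therefore have
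\[
 V^{-1}MV=\bigoplus_{j\in J}B_j.
\]
The tuple that is $z-\lambda_j$ on $Q_j$ and zero elsewhere has norm $h/\sqrt2$. Hence $\|B_j-\lambda_jI\|\le h/\sqrt2$.
\end{proof}

Once $E$ is known, finding the basis is a convex problem. The matrix $G=(VV^*)^{-1}$, suitably scaled, satisfies
\[
 I\preceq G\preceq\kappa^2I,\qquad GP_j=P_j^*G,\qquad
 P_j^*(M-\lambda_jI)^*G(M-\lambda_jI)P_j\preceq h^2P_j^*GP_j,
\]
with $\kappa=\kappa_2(V)$. Conversely, any solution gives a suitable basis, namely $G^{-1/2}$ times a unitary matrix.

\section{Exact diagonalisation after padding}\label{sec:padding}
Replacing each $B_j$ by $\lambda_jI$ could change $M$ by as much as $h\kappa_2(V)$. We instead dilate each block to a normal matrix. The new coordinates are scaled to lie between the extreme singular values of $V$. This keeps the new couplings small in the original norm and leaves the condition number unchanged.

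\begin{lemma}[Rescaled dilation]\label{lem:dilation}
Suppose $M=V(\Lambda+hT)V^{-1}$, where $\Lambda$ is diagonal, $\|T\|\le1$ and $T\Lambda=\Lambda T$. Let $\kappa=\kappa_2(V)$ and $q=2+\lceil\log_2\kappa\rceil$. If $\Lambda_0$ is the direct sum of $q$ copies of $\Lambda$, there is a matrix $F$ with $\|F\|\le3$ such that
\[
 \kappa_V\bigl((M\oplus\Lambda_0)+hF\bigr)\le\kappa.
\]
\end{lemma}
\begin{proof}
Scale $V$ so that $\|V^{-1}\|=1$ and $\|V\|=\kappa$. Set $D_1=(I-T^*T)^{1/2}$ and $D_2=(I-TT^*)^{1/2}$. On $(\C^n)^{q+1}$, define
\[
 U(x_0,\ldots,x_q)=(Tx_0+D_2x_q,\ D_1x_0-T^*x_q,\ x_1,\ldots,x_{q-1}).
\]
The identity $TD_1=D_2T$ shows that $U$ is unitary. The matrix $T$ is block diagonal with respect to the eigenspaces of $\Lambda$, and so are $T^*,D_1,D_2$. Thus $U$ commutes with $\Lambda\oplus\Lambda_0$ and its adjoint. Consequently $B=(\Lambda\oplus\Lambda_0)+hU$ is normal.

Let $s_l=\kappa^{(l-1)/(q-1)}$ for $1\le l\le q$, and let $W=\diag(V,s_1I,\ldots,s_qI)$. All singular values of $W$ lie in $[1,\kappa]$. We have $WBW^{-1}=(M\oplus\Lambda_0)+hF$, where the only possibly nonzero blocks of $F$ are
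\[
 F_{1,0}=D_1V^{-1},\quad F_{0,q}=\kappa^{-1}VD_2,\quad
 F_{l+1,l}=\frac{s_{l+1}}{s_l}I\quad(1\le l<q),\quad F_{1,q}=-\kappa^{-1}T^*.
\]
Apart from $F_{1,q}$, these occupy distinct block rows and distinct block columns, and each has norm at most two. Since $\|F_{1,q}\|\le1$, we obtain $\|F\|\le3$.
\end{proof}

\section{Lower bounds}\label{sec:lower}
For an integer $N\ge2$, let $A_N$ be the weighted shift on an orthonormal basis $\varphi_0,\ldots,\varphi_N$ given by
\[
 A_N\varphi_0=0,\qquad A_N\varphi_j=\sqrt{j/N}\,\varphi_{j-1}\quad(1\le j\le N).
\]
It is a contraction. Its left approximate eigenvectors for points near zero all have a large component on $\varphi_N$. Its right approximate eigenvectors for points much more than $N^{-1/2}$ apart are nearly orthogonal. A perturbation must couple the two families at every point, and its norm has to be shared among about $N$ directions.

To make this precise, we use the Bargmann representation \cite{Bargmann}. Realise $\varphi_j$ as $(N^j/j!)^{1/2}\zeta^j$ in $L^2$ of the probability density $(N/\pi)e^{-N|\zeta|^2}$. Then $A_N$ is $N^{-1}d/d\zeta$ on polynomials of degree at most $N$. On all polynomials, this derivative is adjoint to multiplication by $\zeta$, and their commutator is $N^{-1}I$. Hence
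\begin{equation}\label{eq:fock}
 \|(\bar\zeta-z)v\|^2=\|(\zeta-\bar z)v\|^2=\|(A_N-zI)v\|^2+\|v\|^2/N
\end{equation}
for $v$ of degree at most $N$.

Let $\mathbb D=\{z:|z|\le1/4\}$. Integrals over $\mathbb D$ are with respect to area. For every $\lambda\in\C$ and $t>0$, rearrangement gives
\begin{equation}\label{eq:area}
 \int_{\mathbb D}\frac1{|z-\lambda|^2+t^2}\le\pi\log\Bigl(1+\frac1{16t^2}\Bigr).
\end{equation}
For the rest of this section, assume
\begin{equation}\label{eq:range}
 0<\delta\le1/16,\qquad 2\lceil\log_2(1/\delta)\rceil\le N\le\delta^{-2}.
\end{equation}

\begin{lemma}[Large solutions]\label{lem:large}
Let $A=A_N\oplus\Lambda_0$, where $\Lambda_0$ is normal and may be absent, and let $\|E\|\le\delta$. There is a function $g\ge0$ with $\int_{\mathbb D}g\le3\pi\log N$ and the following property. If $z\in\mathbb D$ and
\[
 \|(A+E-zI)v-\varphi_N\|\le1/4,
\]
then $N\le1000\,\delta^2g(z)\|v\|^2$.
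\end{lemma}
\begin{proof}
Let $k=\lceil\log_2(1/\delta)\rceil$. Set $a_0=1$ and $a_{i+1}=za_i\sqrt{N/(N-i)}$ for $0\le i<k$. Since $k\le N/2$, we have $|a_i|\le2^{-i}$. The functional $\ell(v)=\sum_{i=0}^ka_i\varphi_{N-i}^*v$ has norm at most two and satisfies
\[
 \ell(\varphi_N)=1,\qquad \ell\bigl((A-zI)v\bigr)=-za_k\varphi_{N-k}^*v.
\]
Applying it to the approximate equation gives
\begin{equation}\label{eq:coupling}
 \frac12\le\delta|\varphi_{N-k}^*v|+\sum_{i=0}^k2^{-i}|\varphi_{N-i}^*Ev|
 =\delta\sum_l\omega_l|r_l^*v|.
\end{equation}
Here the vectors $r_l$ are $\varphi_{N-k}$ and $E^*\varphi_{N-i}/\delta$, with weights $1$ and $2^{-i}$. They do not depend on $z$, their norms are at most one, and $\sum_l\omega_l\le3$. In particular $\|v\|\ge1/(6\delta)$, so
\[
 \|(A-zI)v\|\le5/4+\delta\|v\|\le9\delta\|v\|.
\]

Let $\mathcal N$ be the direct sum of multiplication by $\bar\zeta$ on $L^2$ and $\Lambda_0$. This is a normal operator on a space containing that of $A$. By \eqref{eq:fock} and $\delta^2\le1/N$,
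\[
 \|(\mathcal N-z)v\|^2+\|v\|^2/N\le83\|v\|^2/N.
\]
Let $\tau_l$ be the spectral measure of $\mathcal N$ for $r_l$. Cauchy--Schwarz gives
\[
 |r_l^*v|^2\le\frac{83}N\,g_l(z)\|v\|^2,\qquad
 g_l(z)=\int\frac{d\tau_l(\lambda)}{|\lambda-z|^2+1/N}.
\]
Set $g=\sum_l\omega_lg_l$. Equation~\eqref{eq:area} bounds its integral by $3\pi\log N$. Squaring \eqref{eq:coupling} and applying Cauchy--Schwarz again gives $1/4\le249\,\delta^2g(z)\|v\|^2/N$.
\end{proof}

In a well-conditioned basis that nearly diagonalises the matrix, the same equation has a small solution for many values of $z$. Comparing the two estimates gives the lower bound.

\begin{proposition}\label{prop:lower}
Assume \eqref{eq:range} and $\|E\|\le\delta$. Then
\begin{equation}\label{eq:lower}
 \kappa_2(V)\ge\frac{c\sqrt N}{\delta\log(1/\delta)}
\end{equation}
in each of the following cases, where $\Lambda$ is diagonal.
\begin{enumerate}
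\item[(a)] $\|V^{-1}(A_N+E)V-\Lambda\|\le1/(12\sqrt{N+1})$.
\item[(b)] $V^{-1}((A_N\oplus\Lambda_0)+E)V=\Lambda$, with $\Lambda_0$ normal and of any order.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $M$ be the perturbed matrix, $\kappa=\kappa_2(V)$ and $x=V^{-1}\varphi_N$. Denote the diagonal entries of $\Lambda$ by $d_i$. For a parameter $t\ge\delta^4$ chosen below, define
\[
 f(z)=\frac1{\|x\|^2}\sum_i\frac{|x_i|^2}{|d_i-z|^2+t^2}.
\]
By \eqref{eq:area}, $\int_{\mathbb D}f\le8\pi\log(1/\delta)$. We shall find $\Omega\subset\mathbb D$ of area at least $\pi/32$ such that, for each $z\in\Omega$, some $v$ satisfies the hypothesis of Lemma~\ref{lem:large} and
\begin{equation}\label{eq:small}
 \|v\|\le3\kappa\sqrt{f(z)}.
\end{equation}

In case (a), take $t=1/(6\sqrt{N+1})$, which exceeds $\delta^4$. Remove from $\mathbb D$ the discs of radius $t$ about the $N+1$ points $d_i$. The remaining set $\Omega$ has area at least $\pi/16-\pi/36\ge\pi/32$. Write $V^{-1}MV=\Lambda+D$, with $\|D\|\le t/2$. For $z\in\Omega$, a Neumann series gives
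\[
 \|(\Lambda+D-zI)^{-1}x\|\le2\|(\Lambda-zI)^{-1}x\|\le2\sqrt{2f(z)}\,\|x\|.
\]
Thus $v=(M-zI)^{-1}\varphi_N$ satisfies \eqref{eq:small}.

In case (b), we may assume $\kappa\le\delta^{-2}$, since otherwise \eqref{eq:lower} follows from $N\le\delta^{-2}$. Take $t=\delta^4$ and $\Omega=\{z\in\mathbb D:f(z)\le256\log(1/\delta)\}$. Markov's inequality gives the required area. Set
\[
 v=V(\Lambda-zI)^*\bigl(|\Lambda-zI|^2+t^2I\bigr)^{-1}x.
\]
Then $\|v\|\le\kappa\sqrt{f(z)}$. For $z\in\Omega$,
\[
 \|(M-zI)v-\varphi_N\|\le\kappa t\sqrt{f(z)}\le16\delta^2\sqrt{\log(1/\delta)}\le1/4.
\]

In both cases, Lemma~\ref{lem:large} and \eqref{eq:small} give $\sqrt N\le100\,\delta\kappa\sqrt{f(z)g(z)}$ on $\Omega$. Integrating over $\Omega$ yields
\[
 \frac\pi{32}\sqrt N\le100\,\delta\kappa\Bigl(\int_{\mathbb D}f\Bigr)^{1/2}\Bigl(\int_{\mathbb D}g\Bigr)^{1/2}\le C\delta\kappa\log(1/\delta).\qedhere
\]
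\end{proof}

Take $N=n-1$ and $\delta=N^{-1/2}$, with $n$ large. The proposition shows that any bound of the form $\kappa_V(A+E)\le c_n/\delta$ requires $c_n\ge c\sqrt n/\log n$.

\section{Optimality and precision}\label{sec:completion}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $m=\min\{n,h^{-2}\}$ and $N=\lfloor m/144\rfloor-1$. Since $\delta\le h$, we have $N\le\delta^{-2}$. If the constant in the hypothesis is large enough, \eqref{eq:range} holds and $N\ge m/288$. Also $N+1\le n$ and $h\le1/(12\sqrt{N+1})$. Proposition~\ref{prop:lower}(a) therefore gives the stated lower bound for $\kappa(A_N;\delta,h)$. Taking $h=\delta$ and $n\ge\delta^{-2}$ in both parts of the theorem gives its last assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:padded}]
Apply Theorem~\ref{thm:main}(i) with both tolerances equal to $\delta/4$. The block structure gives
\[
 A+E_1=V\bigl(\Lambda+(\delta/4)T\bigr)V^{-1},
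\]
where $\|E_1\|\le\delta/4$, the contraction $T$ commutes with $\Lambda$, and $\kappa_2(V)\le C\delta^{-2}\log^2(1/\delta)$. Lemma~\ref{lem:dilation} adjoins $O(\log(1/\delta))$ copies of $\Lambda$ and adds a perturbation of norm at most $3\delta/4$. This proves (i). For (ii), use Proposition~\ref{prop:lower}(b) with $N=\lfloor\delta^{-2}\rfloor$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:precision}]
For the upper bound, use Theorem~\ref{thm:main}(i) with $h=\delta=(u\log^2(1/u))^{1/3}$. For fixed $h$, use $\delta=\sqrt u\log(1/u)$ instead.

For the lower bound, the proof of Theorem~\ref{thm:main}(ii) gives a universal $c_1>0$ and, for each small $\delta$, a contraction $A$ with
\[
 \kappa(A;\delta,\delta)\ge\frac{c_1}{\delta^2\log(1/\delta)}.
\]
Choose $\delta$ so that $\delta^3\log(1/\delta)=c_1u$. For this matrix, either one of the two error terms in the definition of $e(u)$ exceeds $\delta$, or $\kappa_2(V)u\ge\delta$. Hence $e(u)\ge\delta\ge c(u/\log(1/u))^{1/3}$.
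\end{proof}

\begin{thebibliography}{99}
\bibitem{BGVKS} J.~Banks, J.~Garza-Vargas, A.~Kulkarni, and N.~Srivastava, \emph{Pseudospectral shattering, the sign function, and diagonalization in nearly matrix multiplication time}, Found. Comput. Math., 23 (2023), pp.~1959--2047.
\bibitem{BKMS} J.~Banks, A.~Kulkarni, S.~Mukherjee, and N.~Srivastava, \emph{Gaussian regularization of the pseudospectrum and Davies' conjecture}, Comm. Pure Appl. Math., 74 (2021), pp.~2114--2131.
\bibitem{Bargmann} V.~Bargmann, \emph{On a Hilbert space of analytic functions and an associated integral transform, Part I}, Comm. Pure Appl. Math., 14 (1961), pp.~187--214.
\bibitem{BavelyStewart} C.~A. Bavely and G.~W. Stewart, \emph{An algorithm for computing reducing subspaces by block diagonalization}, SIAM J. Numer. Anal., 16 (1979), pp.~359--367.
\bibitem{ColbrookDet} M.~J. Colbrook, \emph{Deterministic regularisation of the nonsymmetric eigenproblem}, arXiv:2611.28614, 2026.
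\bibitem{ColbrookSchur} M.~J. Colbrook, \emph{Schur decomposition with logarithmic precision in cubic time up to logarithmic factors}, arXiv:2611.29923, 2026.
\bibitem{Davidson} K.~R. Davidson, \emph{Almost commuting Hermitian matrices}, Math. Scand., 56 (1985), pp.~222--240.
\bibitem{DHS} K.~R. Davidson, D.~A. Herrero, and N.~Salinas, \emph{Quasidiagonal operators, approximation, and $C^*$-algebras}, Indiana Univ. Math. J., 38 (1989), pp.~973--998.
\bibitem{Davies} E.~B. Davies, \emph{Approximate diagonalization}, SIAM J. Matrix Anal. Appl., 29 (2007), pp.~1051--1064.
\bibitem{DaviesHigham} P.~I. Davies and N.~J. Higham, \emph{A Schur--Parlett algorithm for computing matrix functions}, SIAM J. Matrix Anal. Appl., 25 (2003), pp.~464--485.
\bibitem{Demmel} J.~Demmel, \emph{The condition number of equivalence transformations that block diagonalize matrix pencils}, SIAM J. Numer. Anal., 20 (1983), pp.~599--610.
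\bibitem{Egervary} E.~Egerv\'ary, \emph{On the contractive linear transformations of $n$-dimensional vector space}, Acta Sci. Math. (Szeged), 15 (1954), pp.~178--182.
\bibitem{HaagerupSchultz} U.~Haagerup and H.~Schultz, \emph{Invariant subspaces for operators in a general II$_1$-factor}, Publ. Math. Inst. Hautes \'Etudes Sci., 109 (2009), pp.~19--111.
\bibitem{Paulsen} V.~Paulsen, \emph{Completely Bounded Maps and Operator Algebras}, Cambridge University Press, 2002.
\end{thebibliography}
\end{document}
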